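# A note on representing all parametric maximum flows in networks with several critical nodes

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider networks whose capacities depend on a parameter at the source, at the sink and at $k$ further *critical* nodes. Capacities are nondecreasing on arcs from these nodes to the other nodes, nonincreasing on arcs in the opposite direction, and constant among the other nodes. For $k=1$, Scutellà (2007) computed maximum flows for $O(n)$ parameter values in $O(nm\log n)$ time, and left larger $k$ open.

We treat every $k$, and avoid writing the flows down one by one. For piecewise affine capacities with $m$ pieces in total and polynomially bounded integer data, we represent maximum flows for *all* integer parameter values in $(k+2)2^k m\log^{O(1)}m$ expected time. The flow on any arc at any such value is then returned in $(k+2)^{O(1)}\log m$ time. A slower construction covers real affine capacities and real parameter values. For arbitrary monotone capacities, the flows for $O(n)$ values known in advance can be listed in $O(2^k nm\log(n^2/m))$ time.

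Affine networks have $\Theta(2^k n)$ breakpoints in the worst case when $n\ge 3k+3$. Under the Strong Exponential Time Hypothesis, the base 2 of the preprocessing time cannot be lowered if queries take $m^{1-\Omega(1)}$ time.

**Keywords** Maximum flow · Parametric arc capacity · Critical node · Data structure

## Introduction

In a parametric maximum flow problem the capacities of a network with $n$ nodes and $m$ arcs are functions of a parameter $\lambda$, and maximum flows are wanted for many values of $\lambda$. In general the maximum flow value can have exponentially many breakpoints (Carstensen, 1983), so efficient methods rely on the position of the parametric arcs.

Gallo, Grigoriadis, and Tarjan (1989) let the source arcs increase and the sink arcs decrease. They handled $O(n)$ values in $O(nm\log(n^2/m))$ time. Gusfield and Martel (1992) allowed the values to come in any order. Other classes with nested minimum cuts were studied by Arai, Ueno, and Kajitani (1993), McCormick (1999), Brumelle, Granot, and Liu (2005), and Granot et al. (2012).

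Scutellà (2007) added one critical node, with nondecreasing leaving arcs and nonincreasing entering arcs. The minimum cuts then form two chains, and her Theorem 2.4 computes $O(n)$ maximum flows in $O(nm\log n)$ time. She asked about several critical nodes, and about a critical node whose arcs all decrease. We know of no later improvement for her class; see the survey of Nemesch et al. (2025).

For integer data, a single maximum flow can now be found in almost-linear time (van den Brand et al., 2023), and in near-linear expected time (Wice, 2026). Listing $n$ flows nevertheless takes $\Omega(nm)$ time. In the networks of Gallo et al., one balanced flow encodes all minimum cuts (Tarjan et al., 2006), but recovering the maximum flow for a given value takes a pass over the network. Beines et al. (2024) follow the flow as a function of $\lambda$ in $O(n^2m)$ time.

Here we allow $k$ critical nodes and put $q=k+2$. We prove the following results.

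- Maximum flows for all parameter values admit a representation of size $O(q2^km\log^2m)$, from which any arc flow is read in $q^{O(1)}\log m$ time (Theorem 2.3). For piecewise affine capacities, polynomially bounded integer data and integer $\lambda$, it is built in $q2^km\log^{O(1)}m$ expected time. For real affine capacities and real $\lambda$, it is built in $O(2^k(nm\log(n^2/m)+qm\log^2m))$ time.
- For arbitrary monotone capacities, $O(n)$ maximum flows can be listed in $O(2^knm\log(n^2/m))$ time. If the values arrive on-line in increasing order, $O(q^2nm\log n)$ is added (Theorem 2.4).
- With affine capacities, the worst-case number of breakpoints lies between $2^k(n-2k-2)-1$ and $2^k(n-k-1)-1$ (Theorems 2.1 and 2.5). The base 2 in the preprocessing time is conditionally optimal (Theorem 2.6). One node whose arcs all decrease, together with increasing source arcs, can already produce exponentially many breakpoints (Corollary 2.1).

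The values and the cuts alone follow from known algorithms by trying every placement of the critical nodes, as Scutellà did for $k=1$. The new algorithmic contribution concerns the flows. To our knowledge, a near-linear representation with logarithmic access to every arc flow is new even for $k=0$. For $k=1$ and arbitrary monotone capacities given on-line, our bound only matches Scutellà's.

Section 1 collects the known results that we use. Section 2 presents the networks, the algorithm and the lower bounds.

## 1 The parametric maximum flow problem

### 1.1 Notation

Let $G=(V,E)$ be a simple directed graph with source $s$, sink $t$ and $m\ge n$. For $\lambda$ in a set $\Lambda\subseteq\mathbb R$, arc $e$ has a finite capacity $c_\lambda(e)\ge0$. Missing arcs have capacity zero, and $c_\lambda(X,Y)$ is the total capacity from $X$ to $Y$. A cut is identified with its source side. The maximum flow value is denoted by $\nu(\lambda)$.

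For a function $x$ on arcs, $\partial x(v)$ is the outflow minus the inflow at $v$. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. Logarithms in time bounds are taken to be at least 1. Our upper bounds count arithmetic operations, comparisons and memory accesses.

### 1.2 Known algorithms

We use four results.

- (*Parametric flows*; Gallo, Grigoriadis, and Tarjan, 1989.) Suppose that source arcs are nondecreasing, sink arcs are nonincreasing and all other arcs are constant. Maximum flows for $O(n)$ increasing values, given on-line, can be found in $O(nm\log(n^2/m))$ total time. For affine capacities, all the at most $n-2$ breakpoints of $\nu$ can be found within the same bound.
- (*Cycle removal*; Sleator and Tarjan, 1983.) Given $\delta\ge0$ on the arcs of a directed graph, one can find in $O(m\log n)$ time a function $d$ with acyclic support, $0\le d\le\delta$ and $\partial d=\partial\delta$.
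- (*Submodular minimization*; Schrijver, 2000.) Let $\psi$ be submodular on a set of $q$ elements, with $\psi(\emptyset)=0$. The *greedy vector* of an ordering $u_1,\dots,u_q$ has entry $\psi(A_i)-\psi(A_{i-1})$ at $u_i$, where $A_i=\{u_1,\dots,u_i\}$. With $q^{O(1)}$ evaluations and operations one can find a minimizer of $\psi$, and a convex combination $p$ of at most $q$ greedy vectors with $\sum_u\min\{0,p(u)\}=\min\psi$.
- (*Integer flows.*) With integer capacities at most $U$, an integral maximum flow can be found in $m\log^{O(1)}(mU)$ expected time (Wice, 2026). If $U=m^{O(1)}$, it can be found deterministically in $m^{1+o(1)}$ time (van den Brand et al., 2023).

## 2 An extension to several critical nodes

Let $T$ consist of $s$, $t$ and $k$ critical nodes. We call its $q=k+2$ members *terminals*, and put $W=V\setminus T$. The network is *$k$-critical* if:

- arcs from $T$ to $W$ have nondecreasing capacities;
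- arcs from $W$ to $T$ have nonincreasing capacities;
- arcs within $W$, called *inner* arcs, have constant capacities.

Arcs between terminals may vary arbitrarily, provided that each capacity can be evaluated in constant time. The networks of Scutellà (2007) are 1-critical.

### 2.1 Minimum cuts and breakpoints

For $A\subseteq T$ and $v\in W$, let
$$b_{A,\lambda}(v)=c_\lambda(A,v)-c_\lambda(v,T\setminus A).$$
This is nondecreasing both in $\lambda$ and in $A$. For $b\in\mathbb R^W$ and $S\subseteq W$, let $\varphi_b(S)=c(S,W\setminus S)-\sum_{v\in S}b(v)$. The capacity of the arcs leaving $A\cup S$ equals
$$c_\lambda(A,V\setminus A)+\varphi_{b_{A,\lambda}}(S).$$
Let $\kappa_\lambda(A)$ be its minimum over $S$. As a partial minimum of the cut function, $\kappa_\lambda$ is submodular. Moreover $\kappa_\lambda(\emptyset)=\kappa_\lambda(T)=0$, and
$$\nu(\lambda)=\min\{\kappa_\lambda(A):s\in A,\ t\notin A\}.$$

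An *inner flow* is a function $x$ on the inner arcs with $0\le x\le c$; conservation is not required. It is *$b$-optimal* if some $S\subseteq W$ satisfies:

- **(C1)** $x$ saturates the inner arcs leaving $S$ and vanishes on those entering $S$;
- **(C2)** $\partial x\le b$ on $S$, and $\partial x\ge b$ on $W\setminus S$.

The following facts are standard; the last one is a case of the theorem of Topkis (1978).

**Property 2.1.** *A $b$-optimal inner flow exists. For any such flow $x$, the sets satisfying (C1) and (C2) are exactly the minimizers of $\varphi_b$, and*
$$\min\varphi_b=\sum_{v\in W}\min\{0,\partial x(v)-b(v)\}.\tag{1}$$
*The smallest minimizer $S(b)$ can be obtained from $x$ in $O(m)$ time. If $b\le b'$, then $S(b)\subseteq S(b')$.*

**Proof:** Add source arcs of capacities $b^+$ and sink arcs of capacities $b^-$ to the inner network. A maximum flow and a minimum cut then give (C1) and (C2). For every inner flow $x$ and every $S$,
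$$\varphi_b(S)\ge\sum_{v\in S}(\partial x(v)-b(v))\ge\sum_{v\in W}\min\{0,\partial x(v)-b(v)\}.$$
Equality holds throughout exactly under (C1) and (C2). This proves (1) and the description of the minimizers. In particular, $S(b)$ is the set reachable in the residual graph of $x$ from the nodes with $\partial x<b$.

Let $S=S(b)$ and $S'=S(b')$. Submodularity and $b\le b'$ give
$$\varphi_b(S\cap S')+\varphi_{b'}(S\cup S')\le\varphi_b(S)+\varphi_{b'}(S').$$
Hence $S\cap S'$ minimizes $\varphi_b$, and $S\subseteq S'$. □

Write $S_A(\lambda)=S(b_{A,\lambda})$ for $A\ne T$, and $S_T(\lambda)=W$. The latter is a minimizer because $b_{T,\lambda}\ge0$. Similarly $S_\emptyset(\lambda)=\emptyset$, and the zero flow is optimal in both extreme cases. The sets $S_A(\lambda)$ grow with $A$ and with $\lambda$.

Let $G_A$ be obtained by contracting $A$ into a source and $T\setminus A$ into a sink. We discard arcs between terminals, arcs into the new source and arcs out of the new sink. Then $G_A$ has the form required by Gallo et al. The inner part of any maximum flow of $G_A$ is $b_{A,\lambda}$-optimal, since any minimum cut gives (C1) and (C2).

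**Theorem 2.1.** *In a $k$-critical network, minimum cuts for all $\lambda$ can be chosen from $2^k$ chains. If $\Lambda$ is an interval and all capacities are affine, then $\nu$ has at most $2^k(n-k-1)-1$ breakpoints.*

**Proof:** Each of the $2^k$ sets $A$ with $s\in A$, $t\notin A$ gives a chain of cuts $A\cup S_A(\lambda)$, with at most $|W|+1=n-k-1$ members. For every $\lambda$, one of these cuts is minimum. In the affine case, $\nu$ is therefore a minimum of at most $2^k(n-k-1)$ affine functions. □

### 2.2 The algorithm

The basic operation combines two inner flows $x$ and $x'$, given a vector $b'$.

Form a directed graph $D$ on $W$. It contains the inner arc $e$ if $x(e)>x'(e)$, and the reverse of $e$ if $x(e)<x'(e)$, in both cases with weight $\delta(e)=|x(e)-x'(e)|$. Let $g=\partial\delta=\partial x-\partial x'$. Remove cycles from $\delta$ to obtain $d$, and define the *supplies*
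$$r(v)=\min\{g(v)^+,\ (b'(v)-\partial x'(v))^+\}.\tag{2}$$

(*forward rule*) Visit the nodes in a topological order of the support of $d$. At $v$, collect $r(v)$ and the amounts sent on entering arcs. Use this total to fill the leaving arcs in a fixed order, each up to its value in $d$. Let $z(e)$ be the amount sent on $e$, and let $\ell(v)$ be what remains at $v$.

The *blend* of $x$ and $x'$ at $b'$ is the inner flow $y$ obtained by moving each $x'(e)$ towards $x(e)$ by $z(e)$. Thus
$$\partial y=\partial x'+r-\ell.\tag{3}$$

Now fix $\lambda$ and omit it from the notation. Suppose that a $b_A$-optimal flow $x_A$ is given for each $A\subseteq T$. For an ordering $u_1,\dots,u_q$ of $T$, let $A_i=\{u_1,\dots,u_i\}$. The *layers* $R_i=S_{A_i}\setminus S_{A_{i-1}}$, for $1\le i\le q$, partition $W$. Let $y_i$ be the blend of $x_{A_{i-1}}$ and $x_{A_i}$ at $b_{A_i}$. Give *rank* $i$ to $u_i$ and to all nodes of $R_i$. The *ordered flow* of this ordering is defined as follows:

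- arcs from a lower to a higher rank are saturated, and arcs from a higher to a lower rank are empty;
- an arc within $R_i$ carries its value in $y_i$;
- for $v\in R_i$, the arcs $(u_i,v)$ and $(v,u_i)$ carry $\xi(v)^+$ and $\xi(v)^-$ respectively, where
$$\xi(v)=\partial y_i(v)-b_{A_{i-1}}(v)-c(v,u_i).\tag{4}$$

We will see that each $x_A$ can be chosen independently of $\lambda$. Then $D$ and $d$ are also independent of $\lambda$, and the parameter enters a blend only through the monotone supplies (2). Let $\chi_v$ denote the unit vector of node $v$.

**Parametric algorithm**

- (*preprocessing*)
  1. For each $A\subseteq T$, compute the chain $S_A(\cdot)$ and one inner flow $x_A$ that is $b_{A,\lambda}$-optimal for all $\lambda\in\Lambda$.
  2. For each $A$ and each $u\in T\setminus A$, compute $d$ for the pair $x_A,x_{A\cup\{u\}}$. Execute the forward rule once, on functions of $\lambda$.
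- (*query at $\lambda$*)
  1. Minimize $\kappa_\lambda(A)$ subject to $s\in A$, $t\notin A$, obtaining $\nu(\lambda)$ and a minimum cut.
  2. Express $\nu(\lambda)(\chi_s-\chi_t)$ as a convex combination of at most $q$ greedy vectors of $\kappa_\lambda$.
  3. Define $f_\lambda$ as the same combination of the corresponding ordered flows. Evaluate it only on the requested arcs.

Ordered flows are lexicographically maximum flows in the sense of Megiddo (1974). The description of terminal flows by cut values appears in Hagerup et al. (1998). Schlöter and Skutella (2017) combined lexicographic flows through a submodular minimization certificate, in the setting of flows over time. What we add is a construction of the ordered flows, for all orderings and all $\lambda$, from a fixed collection of acyclic flows.

### 2.3 Correctness

The next property is a linking statement in the spirit of Mendelsohn and Dulmage (1958). It is essential that the blend is defined without reference to the cuts.

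**Property 2.2.** *Let $b\le b'$, let $x$ be $b$-optimal, and let $x'$ be $b'$-optimal. Let $S\subseteq S'$ minimize $\varphi_b$ and $\varphi_{b'}$ respectively. The blend $y$ of $x$ and $x'$ at $b'$ satisfies:*

1. *$y=x$ on the inner arcs with exactly one end in $S$;*
2. *$y=x'$ on the inner arcs with exactly one end in $S'$;*
3. *$b\le\partial y\le b'$ on $S'\setminus S$.*

**Proof:** The amount collected at $v$ is at most $g(v)^+$ plus the $d$-inflow of $v$. This sum equals $g(v)^-$ plus the $d$-outflow of $v$. Hence $0\le\ell(v)\le g(v)^-$. Therefore $\partial z(v)=r(v)$ if $g(v)>0$, and $g(v)\le\partial z(v)\le0$ otherwise.

By (C1) for $x$, every arc of $D$ with exactly one end in $S$ leaves $S$. For $v\in S$ we have $b'(v)\ge b(v)\ge\partial x(v)$, so $r(v)=g(v)^+$. Thus $\partial(\delta-z)\le0$ on $S$. The sum of $\partial(\delta-z)$ over $S$ is the total of the nonnegative function $\delta-z$ on the arcs leaving $S$. So $z=\delta$ on these arcs, proving 1.

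By (C1) for $x'$, every arc of $D$ with exactly one end in $S'$ leaves $W\setminus S'$. On that set $b'\le\partial x'$, so $r=0$ and $\partial z\le0$. Summing over $W\setminus S'$ shows that $z=0$ on these arcs, proving 2.

Finally, let $v\in S'\setminus S$. Then $b(v)\le\partial x(v)$ and $\partial x'(v)\le b'(v)$. If $g(v)>0$, then $\partial y(v)=\min\{\partial x(v),b'(v)\}$. Otherwise $\partial x(v)\le\partial y(v)\le\partial x'(v)$. In either case 3 holds. □

We first apply this to a sequence of parameter values. The resulting flow plays the role of the balanced flow of Tarjan et al. (2006).

**Property 2.3.** *If $b_0\le\dots\le b_h$, some inner flow is $b_i$-optimal for every $i$. Given the chain $S(b_i)$, such a flow can be found by one maximum flow computation on $O(n)$ nodes and $O(m)$ arcs. It is integral if the data are.*

**Proof:** Put $S_i=S(b_i)$, and partition $W$ into $R_0=S_0$, the sets $R_i=S_i\setminus S_{i-1}$ for $1\le i\le h$, and $R_{h+1}=W\setminus S_h$. Require an inner flow $x$ to saturate the arcs from $R_i$ to $R_j$ when $i<j$, and to vanish on them when $i>j$. Require also
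$$b_{i-1}\le\partial x\le b_i\quad\text{on }R_i,$$
where $b_{-1}=-\infty$ and $b_{h+1}=+\infty$. Such a flow satisfies (C1) and (C2) for every pair $S_i,b_i$.

To see that it exists, take a $b_i$-optimal flow $x_i$ for each $i$. Use $x_0$ within $R_0$, use $x_h$ within $R_{h+1}$, and use the blend of $x_{i-1}$ and $x_i$ at $b_i$ within each other $R_i$. By (C1) and Property 2.2, the flow used in a part has the required values on all arcs between that part and the others. Its values of $\partial$ on the part are thus preserved, and they satisfy the required bounds.

The requirements form a circulation problem with lower and upper bounds, which reduces to one maximum flow computation. □

**Property 2.4.** *Every ordered flow respects the capacities and is conserved on $W$. Its vector of net outflows on $T$ is the greedy vector of $\kappa_\lambda$ for its ordering.*

**Proof:** Let $v\in R_i$. By Property 2.2, the ordered flow agrees with $y_i$ on all inner arcs incident to $v$. Its net inflow from the terminals is
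$$\sum_{j<i}c(u_j,v)-\sum_{j>i}c(v,u_j)+\xi(v)=\partial y_i(v),$$
so it is conserved at $v$. Also
$$0\le\partial y_i(v)-b_{A_{i-1}}(v)\le b_{A_i}(v)-b_{A_{i-1}}(v)=c(u_i,v)+c(v,u_i).$$
Hence $-c(v,u_i)\le\xi(v)\le c(u_i,v)$, and the capacities are respected.

The nodes of rank at most $i$ form $A_i\cup S_{A_i}$. All arcs leaving this set are saturated and all arcs entering it are empty. The net outflow of $A_i$ is therefore $\kappa_\lambda(A_i)$. □

**Theorem 2.2.** *Fix $\lambda$ and any $b_{A,\lambda}$-optimal flows $x_A$. Query steps 1 and 2 take $q^{O(1)}$ operations and evaluations of $\kappa_\lambda$, and $f_\lambda$ is a maximum flow.*

**Proof:** Step 1 is a submodular minimization over the critical nodes. For step 2, apply Schrijver's algorithm to
$$\psi(A)=\kappa_\lambda(A)-\nu(\lambda)\sum_{u\in A}(\chi_s-\chi_t)(u).$$
This function is submodular and nonnegative, and it vanishes at $\emptyset$ and $T$. The returned combination $p$ is thus nonnegative, and its entries sum to $\psi(T)=0$. Hence $p=0$.

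The same combination of greedy vectors of $\kappa_\lambda$ therefore equals $\nu(\lambda)(\chi_s-\chi_t)$. By Property 2.4, $f_\lambda$ is feasible, is conserved at every node other than $s$ and $t$, and has value $\nu(\lambda)$. □

### 2.4 Running time

The arc functions produced by the forward rule can have quadratically many breakpoints in total, so they must share storage. We use the segment merging method of Farach and Thorup (1998); see also Iacono and Özkan (2010). We include its analysis.

**Property 2.5.** *Suppose that the supplies $r_\lambda(v)$ are continuous, bounded, nondecreasing and piecewise affine on $\mathbb R$. Let $N$ bound the total number of nodes, arcs and breakpoints of supplies. In $O(N\log^2N)$ time and space one can build a structure that returns any $r_\lambda(v)$, $z_\lambda(e)$ or $\ell_\lambda(v)$ in $O(\log N)$ time.*

**Proof:** The forward rule uses $O(N)$ operations of two kinds. An *addition* replaces two functions by their sum. A *division* replaces $F$ by the two functions $\min\{F,\tau\}$ and $(F-\tau)^+$, for a constant $\tau$. Each function is consumed at most once. All functions remain continuous, bounded, nondecreasing and piecewise affine.

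Write
$$F(\lambda)=F_0+\sum_i\gamma_i(\lambda-a_i)^+.$$
Store the *keys* $a_i$ in an AVL tree, breaking ties by order of creation. Each subtree records its sums of $\gamma_i$ and of $\gamma_i a_i$. One descent evaluates $F$. Trees can be split and concatenated in $O(\log N)$ time. We copy modified nodes instead of overwriting them, so every earlier function remains available.

A division is immediate if $\tau<F_0$ or $\tau\ge\sup F$. Otherwise one descent finds $a=\max\{\lambda:F(\lambda)=\tau\}$ and $\sigma=\sum_{a_i\le a}\gamma_i$. Then
$$\min\{F,\tau\}=F_0+\sum_{a_i\le a}\gamma_i(\lambda-a_i)^+-\sigma(\lambda-a)^+,$$
$$(F-\tau)^+=\sigma(\lambda-a)^++\sum_{a_i>a}\gamma_i(\lambda-a_i)^+.$$
Thus a division needs one split and two new keys. Altogether $N'=O(N)$ keys are created.

An addition merges two sets of keys. Suppose that their sorted union consists of $j$ maximal runs, each coming from one set. Splitting off and concatenating these runs takes $O(j\log N)$ time.

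For the analysis only, number all $N'$ keys in their final order. Let $\Phi\ge0$ be the sum of the binary logarithms of the gaps between consecutive numbers, taken over all unconsumed sets. A split does not increase $\Phi$.

Consider a merge with $j\ge2$ runs, separated by gaps $\Delta_1,\dots,\Delta_{j-1}$. It creates these gaps. For each $i\le j-2$ it destroys the gap between runs $i$ and $i+2$, which is at least $\Delta_i+\Delta_{i+1}\ge2\sqrt{\Delta_i\Delta_{i+1}}$. So $\Phi$ changes by at most
$$\tfrac12(\log_2\Delta_1+\log_2\Delta_{j-1})-(j-2)\le\log_2N'+2-j.$$
Treat the insertion of each key as a merge with a singleton, so that $\Phi$ starts at zero. There are $O(N)$ merges, and hence $O(N\log N)$ runs in total. The time and space bounds follow. □

We can now prove the main result. In cases (a) and (b), the assumptions concern only arcs with at least one end in $W$.

**Theorem 2.3.** *Consider a $k$-critical network, with $q=k+2$, in either of the following cases.*

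*(a) $\Lambda$ is a compact interval and the capacities are affine, with real coefficients. Then preprocessing takes*
$$O\big(2^k(nm\log(n^2/m)+qm\log^2m)\big)$$
*time.*

*(b) $\Lambda$ is a set of consecutive integers in $[-U,U]$. On the interval spanned by $\Lambda$ the capacities are continuous, monotone and piecewise affine, with integer slopes and intercepts in $[-U,U]$. Let $m$ count all their pieces, as well as the arcs between terminals. Then preprocessing takes $O(2^k\log U)$ maximum flow computations, each with $O(m)$ arcs and integer capacities $(mU)^{O(1)}$, and $O(q2^km\log^2m)$ further time. The total expected time is*
$$q2^k m\log^{O(1)}(mU).$$

*In both cases the structure has size $O(q2^km\log^2m)$. Given any $\lambda\in\Lambda$, in $q^{O(1)}\log m$ time it returns $\nu(\lambda)$ and fixes a minimum cut and a maximum flow $f_\lambda$. It then returns the side of any node in $O(1)$ time, any $f_\lambda(e)$ in $O(q\log m)$ time, and the whole of $f_\lambda$ in $O(q^2m)$ time.*

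**Proof:** We record the chain of $A$ by thresholds $\theta_A(v)\in\Lambda\cup\{-\infty\}$, such that $v\in S_A(\lambda)$ exactly when $\lambda>\theta_A(v)$. The cases $A=\emptyset$ and $A=T$ are trivial.

*Step 1 in case (a).* Find the breakpoints of $G_A$, and add the endpoints of $\Lambda$ to their list. Compute $S_A$ at these $O(n)$ values, and use Property 2.3 to obtain $x_A$ optimal at all of them. This takes $O(nm\log(n^2/m))$ time.

Let $\lambda$ lie strictly between consecutive listed values $\lambda'<\lambda''$, and let $S=S_A(\lambda)$. The minimum cut capacity of $G_A$ is affine on $[\lambda',\lambda'']$. The capacity of $S$ is affine, is never below it, and equals it at an interior point. Hence $S$ is a minimizer at both endpoints.

By Property 2.1, $x_A$ and $S$ satisfy (C1) and (C2) at both endpoints, and by linearity also at $\lambda$. Furthermore $S_A(\lambda'')\subseteq S\subseteq S_A(\lambda'')$, by minimality and monotonicity respectively. So $x_A$ is optimal throughout $\Lambda$, and the listed values determine the thresholds.

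*Step 1 in case (b).* We use bisection with contraction, as in Tarjan et al. (2006). Keep the nodes in ordered blocks, according to disjoint ranges known to contain their thresholds. For each block choose a value $\lambda$ that halves its range. Earlier blocks lie in $S_A(\lambda)$, and later blocks lie outside it. Contract them into the source and the sink respectively. The smallest minimum cut then identifies the nodes of the block with threshold below $\lambda$.

The problems of one round have $O(m)$ arcs in total, and can be solved as one maximum flow problem. After $O(\log U)$ rounds the thresholds are known. Property 2.3 then gives an integral $x_A$. Only two values of $b_{A,\lambda}(v)$ per node enter its circulation problem.

*Step 2 and the tables.* Extend the capacities of arcs with an end in $W$ by constants outside the parameter interval. For each $A$, store the functions $b_{A,\lambda}(v)$ in sorted arrays. By (1),
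$$\kappa_\lambda(A)-c_\lambda(A,T\setminus A)=c_\lambda(A,W)+\sum_{v\in W}\min\{0,\partial x_A(v)-b_{A,\lambda}(v)\}$$
on $\Lambda$. The right side is piecewise affine with $O(m)$ pieces, and we store it too. These tables cost $O(m\log m)$ per set. They give $\kappa_\lambda(A)$ in $O(q^2+\log m)$ time.

There are $q2^{q-1}$ pairs $(A,u)$. For each pair, the supplies (2) are nondecreasing and have $O(m)$ breakpoints in total. Cycle removal and Property 2.5 therefore cost $O(m\log^2m)$ per pair.

*Queries.* Theorem 2.2 gives the initial query time. The thresholds of the minimizing set $A$ describe the minimum cut.

To evaluate an ordered flow on an arc, find the ranks of its ends by binary search among the sets $S_{A_i}(\lambda)$. The definition of the flow, together with (3) and (4), then requires $O(1)$ evaluations of stored functions. Summing over at most $q$ orderings costs $O(q\log m)$.

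To list all of $f_\lambda$, run the forward rule numerically for the at most $q^2$ pairs involved. Each run takes $O(m)$ time, because $d$ has been stored. □

With the deterministic flow algorithm, case (b) takes $q2^km^{1+o(1)}$ time when $U=m^{O(1)}$. By interpolation, case (b) also covers any finite sequence of monotone integer capacity changes.

We turn to the problem as Scutellà posed it, with no assumption on the form of the capacities.

**Theorem 2.4.** *Consider a $k$-critical network whose capacities can each be evaluated in constant time. Maximum flows for $O(n)$ given values can be listed in $O(2^knm\log(n^2/m))$ time. If the values arrive on-line in increasing order, the time is $O(2^knm\log(n^2/m)+q^2nm\log n)$.*

**Proof:** Run the algorithm of Gallo et al. on every $G_A$. At each value this supplies optimal inner flows, and hence all $S_A(\lambda)$ and $\kappa_\lambda(A)$ in $O(2^km)$ further time. Query steps 1 and 2 take $q^{O(1)}=O(2^k)$ time.

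In the on-line case, compute the at most $q^2$ required blends from the current flows, in $O(m\log n)$ time each. Theorem 2.2 applies.

In the off-line case, if $2^k>n$, solve the $O(n)$ problems separately. Otherwise $q=O(\log n)$. Use Property 2.3 to obtain one $x_A$ per set, and remove cycles once per pair. Cycle removal costs $O(q2^km\log n)=O(2^knm)$ in total. Each flow is then listed in $O(q^2m)=O(2^km)$ time. □

### 2.5 Limits of the extension

Our examples use a binary counter, an idea underlying exponential constructions such as that of Carstensen (1983). They also use the simulation of monotone circuits by flows, which goes back to Goldschlager, Shaw, and Staples (1982).

Arrange a set of *gates* in levels $1,\dots,H$. For a set $X$, give gate $v$ the *score*
$$\sigma_v=\alpha_v+e_v\lambda+\sum_{v'}w(v',v)[v'\in X].$$
Here $\alpha_v$ is an integer, $e_v\in\{-1,0,1\}$, and $[\cdot]$ is an indicator. The weights $w(v',v)$ are nonnegative integers, and vanish unless $v'$ is on an earlier level than $v$. To *evaluate* the gates at $\lambda$, proceed level by level, putting a gate into $X$ when its score is positive.

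**Property 2.6.** *On any interval $[0,\bar\lambda]$ there is an affine network on the gates and three further nodes with the following properties. It is $k$-critical, where $k$ counts the gates with $e_v=-1$, and its arcs between terminals are constant. At every integer $\lambda$ for which evaluation meets no zero score, its unique minimum cut is $X\cup\{s\}$.*

**Proof:** Let $Q$ be one plus the sum of all weights, and let $M_v=Q^{H-i}$ for a gate on level $i$. Use nodes $s,t,t'$ and the arcs

- $(v',v)$, of capacity $M_vw(v',v)$;
- $(s,v)$, of capacity $M_v(\alpha_v^++e_v^+\lambda)$;
- $(v,t)$, of capacity $M_v\alpha_v^-$;
- $(v,t')$, of capacity $M_ve_v^-\lambda$;
- $(t',t)$, of a constant capacity exceeding the sum of all the others on the interval.

Declare the gates with $e_v=-1$ critical. The required monotonicity holds, and $t'$ belongs to no minimum cut.

For cuts avoiding $t'$, adding gate $v$ changes the capacity by $-M_v\sigma_v$ plus a contribution from arcs to later gates. That contribution lies in $[0,M_v)$. When $|\sigma_v|\ge1$, a minimum cut must therefore contain $v$ exactly if $\sigma_v>0$. Induction on the levels completes the proof. □

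**Theorem 2.5.** *For $k\ge1$ and $n\ge2k+3$, some affine $k$-critical network on $n$ nodes, with constant arcs between terminals, has at least $2^k(n-2k-2)-1$ breakpoints.*

**Proof:** Let $p=n-2k-3$, $L=2p+2$ and $\bar\lambda=2^kL$. For $0\le i<k$, place gates $u_i$ and $\bar u_i$ on level $k-i$, with scores
$$\sigma_{u_i}=L2^i-\lambda+L\sum_{j>i}2^j[\bar u_j\in X],$$
$$\sigma_{\bar u_i}=\lambda-L(2^k-2^i)+L\sum_{j>i}2^j[u_j\in X].$$
On level $k+1$ place gates $v_1,\dots,v_p$, with scores
$$\sigma_{v_a}=\lambda-L(2^k-1)-2a+L\sum_j2^j[u_j\in X].$$

Take $\lambda=LI+\rho$, where $0\le I<2^k$ is an integer and $\rho\in\{1,3,\dots,2p+1\}$. We claim that $\bar u_i\in X$ exactly when bit $i$ of $I$ is 1, and that $u_i\in X$ exactly when it is 0. If this holds for all higher bits, then
$$\sigma_{\bar u_i}=-\sigma_{u_i}=L\big((I\bmod2^{i+1})-2^i\big)+\rho.$$
This is positive when bit $i$ is 1 and negative otherwise, proving the claim. Consequently $\sigma_{v_a}=\rho-2a\ne0$.

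The $2^k(p+1)$ choices of $(I,\rho)$ give distinct cuts, each the unique minimum cut at its value of $\lambda$. They therefore define distinct affine pieces of $\nu$. □

For $k=1$ these networks belong to Scutellà's class and have at least $2n-9$ breakpoints. The bound $n-1$ stated in her Corollary 2.1 thus fails for $n\ge9$. The bound $O(n)$, which is what her proof establishes, is correct.

The same example shows that other patterns of monotonicity behave differently.

**Corollary 2.1.** *For even $n\ge6$, an affine network can have $2^{n/2-2}-1$ or more breakpoints under either of these conditions:*

1. *the source arcs are nondecreasing, the arcs incident to one further node are nonincreasing, and all other arcs are constant;*
2. *the arcs incident to two nodes other than $s,t$ are nondecreasing, and all other arcs are constant.*

**Proof:** Take the preceding network with $p=0$ and $k=n/2-2$. Add a node $s'$, and give $(s,s')$ and $(t',t)$ constant capacities so large that every minimum cut contains $s'$ and avoids $t'$.

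For 2, move the tails of the arcs $(s,\bar u_i)$ to $s'$. All parametric arcs are now nondecreasing and incident to $s'$ or $t'$, and $\nu$ is unchanged.

For 1, instead delete each arc $(u_i,t')$, add $(s',u_i)$ with capacity $M_{u_i}(\bar\lambda-\lambda)$, and add $M_{u_i}\bar\lambda$ to the capacity of $(u_i,t)$. This adds the same affine function to every cut containing $s'$ and avoiding $t'$, so the breakpoints are unchanged. □

Many breakpoints do not by themselves exclude a fast query structure. We obtain such a bound from the Strong Exponential Time Hypothesis (SETH). It states that for every $\varepsilon>0$ there is a clause width for which satisfiability on $N$ variables cannot be decided in $O(2^{(1-\varepsilon)N})$ time. The proof splits the variables as in Williams (2005); see Dahlgaard (2016) for related bounds on dynamic flows.

**Theorem 2.6.** *Assume SETH, and fix $0<\varepsilon<1$ and $C\ge1$. Consider affine $k$-critical networks with $B$-bit integer data. No deterministic structure can be built in $O(2^{(1-\varepsilon)k}(mB)^C)$ time and return $\nu(\lambda)$, for integer $\lambda$, in $O(m^{1-\varepsilon}(qB)^C)$ time, both measured in bit operations.*

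**Proof:** Take a formula of fixed clause width on $N$ variables. Let $\eta=\varepsilon/(2C)$, $l=\lceil\eta N\rceil$ and $k=N-l$. Use the counter of Theorem 2.5 with $p=0$. At $\lambda=2I+1$, its gates represent the literals of the assignment $I$ to the first $k$ variables.

Add three levels:

- for each clause, an OR of its literals on the first $k$ variables;
- for each assignment of the last $l$ variables, an AND of the clause gates that this assignment does not satisfy;
- an OR, called $o$, of all the assignment gates.

An OR has score $2\sum[\cdot]-1$. An AND with $j$ inputs has score $2\sum[\cdot]-2j+1$. No score is zero, and $o\in X$ exactly when $I$ extends to a satisfying assignment. Property 2.6 gives a network with $m=2^lN^{O(1)}$ and $B=O(N^2)$.

Make a second copy in which the capacity of $(o,t)$ is increased by one. Since capacities are integral and the original minimum cut is unique, the two maximum flow values differ exactly when $o\in X$.

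Build both structures and query all $2^k$ values $2I+1$. Up to polynomial factors in $N$, this decides satisfiability in time
$$2^{(1-\varepsilon)k+Cl}+2^{k+(1-\varepsilon)l}=O(2^{(1-\varepsilon\eta)N}).$$
The saving in the exponent is independent of the clause width, contradicting SETH. □

## 3 Conclusion

We extended the parametric maximum flow problem from one critical node to any number of them. For a fixed number of critical nodes, piecewise affine capacities and polynomially bounded integer data, near-linear expected preprocessing gives logarithmic access to maximum flows at all integer parameter values. In the affine case the number of breakpoints is determined up to a factor $1+O(k/n)$ when $n\ge3k+3$, and the exponential base of the preprocessing is optimal under SETH. One node with only decreasing arcs can already make the number of breakpoints exponential when the source arcs increase.

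Two questions remain. Our flow $f_\lambda$ is a convex combination, and for integer data we do not know how to give equally fast access to an integral maximum flow. We also do not know whether the additional on-line term in Theorem 2.4 can be removed.
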